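# Undecidability of Eliminating Mutual Recursion from Recursive Program Schemes with Nested Calls

Claude

*Autonomous unpublished manuscript*

*Abstract*—Folding methods recover a recursive program scheme from its unfoldings, and they usually restrict how the resulting equations may call one another. We ask whether one can recognize the schemes that survive such a restriction. Our schemes are first order, their symbols are uninterpreted, calls may be nested, and equivalence means equality of the infinite unfoldings. Although equivalence is decidable, we prove that it is undecidable whether a scheme with three equations is equivalent to one without mutual recursion, or to a single equation. For general input schemes, undecidability holds for every positive bound on the number of equations or of mutually recursive equations. It also holds for every proper minor-closed class of call graphs that contains the one-vertex graph. Where mutual recursion can be eliminated, neither the size of the result nor its number of parameters has a computable bound.

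*Index Terms*—Folding, Mutual Recursion, Recursive Program Schemes, Undecidability.

## I. INTRODUCTION

Summers [2] synthesizes a recursive equation by detecting a recurrence in a finite program. Kitzelmann, Schmid, Mühlpfordt and Wysotzki [1] extend this folding step to systems of equations over an arbitrary term algebra. They exclude nested calls and mutual recursion, and they regard the second exclusion as merely syntactic.

Mutual recursion is indeed easy to remove if one may add a tag parameter and an interpreted conditional that tests it. This changes the unfoldings, however, and a folding method has to reproduce the term it was given. For folding, the question is which infinite trees can be generated without mutual recursion, or with one equation, or with some other prescribed form of the 'calls' relation.

Earlier results leave room for an algorithm. Equivalence of schemes is decidable [3], [4], [5], in contrast to the higher-order case [6]. So is the question whether a scheme generates a regular tree [3], [7], and equations without parameters can be minimized [8]. Bekić's principle [9] solves simultaneous equations one at a time, but for equations with parameters it needs local definitions or functions as arguments. Kaser, Ramakrishnan and Pawagi [10] determine when inlining alone removes mutual recursion. For context-free grammars, the least number of nonterminals and related measures are not computable [11], but there equivalence is already undecidable. To our knowledge, the corresponding questions for schemes have remained open.

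We answer them for uninterpreted schemes in which nested calls are allowed. For each $n\ge2$ we turn a counter machine into a scheme with $n+1$ equations. If the machine halts, the scheme is equivalent to a single equation. If the run is infinite and not ultimately periodic, every equivalent scheme has $n$ pairwise mutually recursive equations, and its call graph has a minor of minimum degree at least $n-1$. This gives the undecidability results. It also shows that a terminating folding method that avoids mutual recursion cannot get by with a computable number of unfoldings. A variant of the construction shows that elimination may need more parameters than any computable bound allows.

Three ingredients are borrowed. Coding a computation by two deterministic context-free languages is classical; see Friedman [12] for the case of stateless machines. Merging equations through a common pattern is anti-unification [13], which [1] applies to finite segments. The passage from undecidability to non-recursive size bounds follows Hartmanis [14].

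## II. BASIC TERMINOLOGY

### A. Trees and Patterns

A *pattern* is a finite or infinite tree over a finite signature $\Sigma$, the constant $\Omega$ and finitely many variables. An *instance* of a pattern results from substituting patterns for its variables. A position is a word of child directions, and $Q|_u$ is the subtree of $Q$ at position $u$. A *branch* of $Q$ is an infinite word all of whose finite prefixes are positions of $Q$. The empty word is $\varepsilon$, and $w^{-1}X=\{w' \mid ww'\in X\}$ for a language $X$.

### B. Recursive Program Schemes

A *recursive program scheme* (RPS) consists of finitely many equations $F(x_1,\dots,x_m)=t_F$ and a main program $t_0$. The bodies $t_F$ and the main program are finite terms over $\Sigma$, variables and the *subprograms* $F$. Calls may occur inside arguments. We allow $m=0$; a dummy parameter would avoid this.

In the $0$th approximation every subprogram denotes $\Omega$. The $(k+1)$st approximation evaluates the bodies in the $k$th. The value of $t_0$ in the $k$th approximation is the *$k$th unfolding*. In the limit, every term $t$ denotes a pattern $[\![t]\!]$ and every subprogram $F$ a pattern $[\![F]\!]$. The RPS *generates* $[\![t_0]\!]$, and two RPSs are *equivalent* if they generate the same tree.

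Equations are *guarded* if each body has a symbol of $\Sigma$ at its root. Guarded equations have a unique solution, since two solutions that agree to depth $h$ also agree to depth $h+1$. We use two published facts.

**Fact 1** [3]. For every subprogram $F$ and every constant of $\Sigma$ or variable $c$, the positions of $c$ in $[\![F]\!]$ form a context-free language.

**Fact 2** [3], [4], [5]. Equivalence of RPSs is decidable.

### C. Branches and Calls

The *call graph* has the subprograms as vertices, with an edge $F\to F'$ if $F'$ occurs in $t_F$. Two distinct subprograms are *mutually recursive* if each is reachable from the other. When speaking of minors we ignore directions and loops.

We say that $F$ *takes over* a branch $\xi$ of a pattern $Q$ at a prefix $v$ if $Q|_v$ is an instance of $[\![F]\!]$ and the rest of $\xi$ after $v$ is a branch of $[\![F]\!]$ itself.

**Lemma 1 (Calls along a Branch)**

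(a) Every branch of $[\![t]\!]$ is taken over by a subprogram occurring in $t$.

(b) For every branch $\xi$ of $[\![F]\!]$ there are a walk $F=F_0\to F_1\to\cdots$ in the call graph and prefixes $\varepsilon=v_0\le v_1\le\cdots$ of $\xi$, of unbounded length, such that $F_k$ takes over $\xi$ at $v_k$.

*Proof:* For (a), use induction on $t$. If the root of $t$ is in $\Sigma$, follow the branch into a child. If $t=F(t_1,\dots,t_m)$, the branch either is a branch of $[\![F]\!]$ or reaches a parameter $x_i$ and continues in $[\![t_i]\!]$.

For (b), apply (a) successively to the bodies of $F_0,F_1,\dots$ Suppose that $v_k$ is constant for $k\ge k_0$. For these $k$, the call of $F_{k+1}$ found in the body of $F_k$ is enclosed only by calls of subprograms that denote the projection onto the argument in question. Every approximation of a projection is that projection or $\Omega$. By induction, all approximations of all $F_k$ with $k\ge k_0$ are therefore $\Omega$. But $[\![F_{k_0}]\!]$ has a branch, a contradiction. ∎

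## III. THE ELIMINATION PROBLEM

### A. Restrictions of the Calls Relation

**Definition 1 (Elimination Problem)** Fix a condition on call graphs. Its elimination problem is to decide, for a given RPS and its signature, whether some equivalent RPS satisfies the condition.

The equivalent RPS may have arbitrary bodies and any number of parameters. Additional symbols are of no use to it: they cannot appear in the generated tree, so subterms headed by them can be replaced by a constant.

### B. Counter Machines

A *machine* has finitely many states, two counters and a finite set $\Theta$ of transitions. Each transition $\tau$ has a source state, a target state, a test (zero or positive) and an increment $\delta(\tau)\in\{-1,0,1\}$. Zero tests do not decrement. There is at most one transition for each source and test.

The machine starts in an initial state with both counters zero. Odd steps test and change the first counter, and even steps the second. We assume that a first transition $\tau_*$ exists. The *run* is the sequence of transitions executed. The machine *halts* if its run is finite, and it is *aperiodic* if its run is infinite and not ultimately periodic. By inserting idle steps these machines simulate ordinary two-counter machines, so halting is undecidable [15].

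**Lemma 2 (Inseparability)** No decidable set of machines contains every halting machine and no aperiodic one.

*Proof:* The run is infinite and ultimately periodic iff it has a prefix $w_1w_2w_2$, where $w_2$ is nonempty, has even length and has nonnegative total effect on each counter. Necessity is clear. For sufficiency, note that $w_2$ must have total effect zero on any counter that passes a zero test in it. Hence $w_2$ can be repeated forever.

Ultimate periodicity is thus semi-decidable. A set as in the statement would decide halting: a machine outside it does not halt, and a machine inside it can be simulated until it halts or shows such a prefix. ∎

Let $\bullet$ be a new letter. A *block* is a word $B=\bullet\tau\bullet\tau'$ in which the target of $\tau$ is the source of $\tau'$. Its test and its increment $\delta(B)$ are those of $\tau$.

For $k\ge0$, let $Z_k$ consist of all prefixes of words $B_1\cdots B_r\bullet$, $r\ge0$, whose blocks can be executed in this order on one counter with initial value $k$. If $B$ is a block whose test holds at $k$, then $B^{-1}Z_k=Z_{k+\delta(B)}$. For all other words of length four the quotient is empty. Put
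$$L=Z_0,\qquad L'=\{\varepsilon,\bullet\}\cup\bullet\tau_*Z_0 .$$

**Lemma 3 (Overlap)** If the machine halts, $L\cap L'$ is finite. If it is aperiodic, $L\cap L'$ is not context-free.

*Proof:* On a word $\bullet\tau_1\bullet\tau_2\cdots$, the language $L$ checks the first counter and the states shared by $\tau_{2i-1}$ and $\tau_{2i}$. The language $L'$ checks that $\tau_1=\tau_*$, the second counter, and the states shared by $\tau_{2i}$ and $\tau_{2i+1}$. So every word of $L\cap L'$ codes a prefix of the run, possibly followed by $\bullet$. This proves the first claim.

If the run is infinite, $L\cap L'$ is the set of all finite prefixes of its code. If this set is context-free, the pumping lemma gives words $w_1$ and $w_2\ne\varepsilon$ such that every $w_1w_2^i$ is a prefix of the code. Then the run is ultimately periodic. ∎

## IV. A SIMPLE EXAMPLE

Write $sy$ for $s(y)$, and consider the equations
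$$F_0(y,z)=h\big(k(y,y,z),\,F_0(sy,sz),\,F_1(sy,sz)\big),$$
$$F_1(y,z)=h\big(k(y,z,y),\,F_1(sy,sz),\,F_0(sy,sz)\big).$$
Each calls itself and the other. Anti-unification of the two $k$-terms gives three variables, which record whether a leaf is $y$ in both terms, only in the first, or only in the second. With these as parameters, one equation suffices:
$$G(y_{01},y_0,y_1)=h\big(k(y_{01},y_0,y_1),\,G(sy_{01},sy_0,sy_1),\,G(sy_{01},sy_1,sy_0)\big).$$
We have $F_0(y,z)=G(y,y,z)$ and $F_1(y,z)=G(y,z,y)$.

We shall replace the two $k$-terms by infinite trees of equal shape that carry $y$ on $L$ and on $L'$, respectively, and $z$ elsewhere. In their common pattern, $y_{01}$ marks $L\cap L'$. If the machine halts, this pattern can be generated. If it is aperiodic, Fact 1 forbids it.

Two tasks remain. We must show that no other way of avoiding mutual recursion exists. We must also absorb the auxiliary equations for $L$ and $L'$ into $G$.

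## V. CODING A MACHINE AS AN RPS

Fix a machine $M$ and $n\ge2$. Let
$$\Delta=\mathbb Z_n\cup\{\#_j\mid j\in\mathbb Z_n\}\cup\{\bullet\}\cup\Theta .$$
The elements of $\mathbb Z_n$ are the *spine letters*, and $\nu(w)$ is the number of spine letters in $w$. For $\alpha\in\Delta$, let $s_\alpha t$ be $st$ if $\alpha$ is a spine letter and $t$ otherwise.

The signature has constants $a,b$, a unary symbol $s$, a binary symbol $g$ with directions $\mathsf l,\mathsf r$, and a symbol $f$ with directions $*$ and $\alpha\in\Delta$. Put $\hat\alpha=\mathsf r\alpha\mathsf l$, and extend this coding to words.

### A. Cells and Padding

**Method.** Two equations can share one subprogram if their bodies are placed side by side under $g$. Each call then produces an unwanted half. We pad the target tree with two ground trees $d$ and $e$, so that the unwanted half is exactly what the tree requires at that place.

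The padding is defined by two auxiliary subprograms $R(z)$ and $C(x,y,z,p,q)$. We abbreviate
$$d=C(a,a,a,a,a),\qquad e=R(a),\qquad E(z)=g(d,R(z)),$$
$$K(x,y,z,p,q)=g\big(C(x,y,z,p,q),e\big),$$
$$W(z,q)=K\big(E(z),z,z,E(sz),q\big),\qquad V(q)=f\big(a,(W(s_\alpha a,q))_{\alpha\in\Delta}\big).$$
The first equation is
$$R(z)=f\big(z,(g(E(s_\alpha z),e))_{\alpha\in\Delta}\big).\tag{1}$$

Let $o_\alpha$ be $p$ for spine letters and $E(z)$ for other letters. For a term $t$ put
$$D(t)=g\big(q,f(y,(t_\alpha)_{\alpha\in\Delta})\big),$$
where $t_\bullet=K(t,y,z,p,q)$ and $t_\alpha=g(o_\alpha,V(q))$ for $\alpha\ne\bullet$. One application of $D$ will represent one unit on a counter.

Call $w$ *inner* if $w=\varepsilon$ or $\bullet w$ is a proper prefix of a block with positive test. For inner $w$ put
$$C_w=g\big(q,f(y,(g(C_{w\alpha},V(q)))_{\alpha\in\Delta})\big).$$
If $w$ is inner and $w\alpha$ is not, put $C_{w\alpha}=D^{1+\delta(B)}(x)$ when $B=\bullet w\alpha$ is a block with positive test, and $C_{w\alpha}=o_\alpha$ otherwise. The second equation is
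$$C(x,y,z,p,q)=C_\varepsilon .\tag{2}$$

Both equations are guarded. From now on the symbols above also denote the resulting patterns. Observe that $V(q)$, $D(x)$ and $C_\varepsilon$ are finite terms over $\Sigma$, variables, $E$ and $K$. Observe also that
$$d|_{\hat\alpha}=a\quad\text{for every spine letter }\alpha.\tag{3}$$

The *cell* with label $t$ and children $t_\alpha$ is
$$g\big(d,f(t,(g(t_\alpha,e))_{\alpha\in\Delta})\big).$$
Its label is at position $\mathsf r*$, and its child $t_\alpha$ is at position $\hat\alpha$. By (1), $E(z)$ is the cell with label $z$ and children $E(s_\alpha z)$.

**Definition 2 (Pattern of a Tuple of Languages)** Let $\mathbf X=(X_1,\dots,X_m)$ be languages over $\Delta$, and take a variable $y_I$ for each $I\subseteq\{1,\dots,m\}$. The pattern $P_{\mathbf X}$ has a cell at every position $\hat w$, $w\in\Delta^*$, with label
$$s^{\nu(w)}y_{\{i\,\mid\, w\in X_i\}} .$$
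For a single language we write $P_X(y,z)$, where $y=y_{\{1\}}$ and $z=y_\emptyset$.

Substituting $z$ for all variables of $P_{\mathbf X}$ gives $E(z)$.

**Lemma 4 (Counters)** We have $V(d)=e$. If $p=E(sz)$ and $q=d$, then $D^k(P_{Z_0}(y,z))=P_{Z_k}(y,z)$ for all $k\ge0$.

*Proof:* Regard $d$, $e$ and $E$ as known, and substitute $p=E(sz)$ and $q=d$ in (2). Every remaining call of $C$ has the form $C(t_1,t_2,t_3,E(st_3),d)$. We thus obtain a guarded equation (2′) whose unique solution is $C(x,y,z,E(sz),d)$. Let $C^*(x,y,z)$ solve the equation obtained from (2′) by writing $e$ for $V(d)$. Let $D^*$ be the corresponding version of $D$.

For $k\ge1$, the pattern $(D^*)^k(x)$ has the following form. It has cells labelled $y$ at the words $\varepsilon$, $\bullet$ and the proper prefixes of blocks with positive test. At such a block $B$ it continues with $(D^*)^{k+\delta(B)}(x)$. Every other child of these cells is $E(s_\alpha z)$, where $\alpha$ is the letter leading to it.

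The patterns $P_{Z_k}$, $k\ge1$, have the same form, with $P_{Z_{k+\delta(B)}}$ at $B$. Induction on depth, for all $k$ at once, gives $(D^*)^k(P_{Z_0})=P_{Z_k}$.

For $y=z$, the same induction gives $(D^*)^k(E(z))=E(z)$. Taking $k=1$ and the child $\bullet$, we get $C^*(E(z),z,z)=E(z)$. Hence $V(d)$, evaluated with $C^*$, is
$$f\big(a,(g(E(s_\alpha a),e))_\alpha\big)=R(a)=e .$$
So $C^*$ also solves (2′). By uniqueness $C^*=C(x,y,z,E(sz),d)$, and both claims follow. ∎

### B. Merging the Equations

For $w\in\mathbb Z_n^*$, let $\sigma(w)\in\mathbb Z_n$ be the sum of its letters. For $i\in\mathbb Z_n$, let $A_i$ consist of the words $w\#_jw'$ with $w\in\mathbb Z_n^*$ such that
$$w'\in L\ \text{ if } j=i+\sigma(w),\qquad w'\in L'\ \text{ otherwise}.$$
Thus $\alpha^{-1}A_i=A_{i+\alpha}$ for spine letters $\alpha$. Our target tree is
$$T=P_{A_0}(b,a).$$

**Theorem 1 (Merging Theorem)** From $M$ and $n$ one can compute an RPS $S_{M,n}$ that generates $T$ and has $n+1$ equations, each with at most seven parameters. If $M$ halts, $T$ is also generated by a single equation with at most $5+2^{n+1}$ parameters.

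*Proof:* Let $\mathbf X$ be any tuple of languages that includes $Z_0$. Write $P_{\mathbf X}=g(d,R_{\mathbf X})$, and consider the pattern
$$G=g\big(C(x,y,z,p,q),\,R_{\mathbf X}\big),$$
where the variables $y_I$ of $R_{\mathbf X}$ are distinct from $x,y,z,p,q$. Call a pattern *expressible* if it is the value of a finite term over $\Sigma$, variables and $G$.

Substituting $a$ for $x,y,z,p,q$ in $G$ gives $P_{\mathbf X}$. Substituting $a$ for all $y_I$ gives $K$. Hence $P_{\mathbf X}$, $E$ and $K$ are expressible. So are, in this order, $V$, $D(x)$, $C$ (by its body), $d$ and $e=V(d)$. In particular, a cell is expressible if its label and its children are.

Call a tuple $\mathbf Y$ of languages *settled* if one of the following holds:

1. each component is empty or is a component of $\mathbf X$;
2. all nonempty components equal one and the same $Z_k$.

In the first case $P_{\mathbf Y}$ arises from $P_{\mathbf X}$ by substituting variables for variables, so it is expressible. This covers $P_{Z_0}$, and Lemma 4 then gives every $P_{Z_k}$. In the second case $P_{\mathbf Y}$ has the form $P_{Z_k}(y_I,y_\emptyset)$, so it is expressible too.

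The subtree of $P_{\mathbf X}$ at $\hat w$ is $P_{w^{-1}\mathbf X}$ with $s^{\nu(w)}$ applied to each variable. Suppose that

$(\ast)$ every infinite word over $\Delta$ has a nonempty prefix $w$ such that $w^{-1}\mathbf X$ is settled.

By König's lemma, each child of the root cell then consists of finitely many cells above expressible patterns. Hence $R_{\mathbf X}$ is expressible. Placing the terms for $C$ and $R_{\mathbf X}$ under $g$ gives one guarded equation. The pattern $G$ satisfies it and is therefore its solution.

For $\mathbf X=(Z_0)$, condition $(\ast)$ holds with the prefixes of length four. We obtain, effectively, an equation for a subprogram $H$ with seven parameters. It expresses $d$, $e$, $E$ and $P_L$. It also expresses $P_{L'}$, which consists of two cells above $P_{Z_0}$ and instances of $E$. Add an equation for each $F_i(y,z)$, $i\in\mathbb Z_n$, whose body is the cell with label $z$ and the following children:

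- $F_{i+\alpha}(sy,sz)$ at each spine letter $\alpha$;
- $P_L(y,z)$ at $\#_i$, and $P_{L'}(y,z)$ at each $\#_j$ with $j\ne i$;
- $E(z)$ at all other letters.

These equations are guarded and are solved by the $P_{A_i}$. With main program $F_0(b,a)$ they form $S_{M,n}$.

Now suppose that $M$ halts, and take $\mathbf X=(A_0,\dots,A_{n-1},Z_0)$. We check $(\ast)$ according to the first letter of the infinite word.

- A spine letter permutes the $A_i$ and empties $Z_0$.
- A letter in $\{\bullet\}\cup\Theta$ empties all $A_i$. After four letters the remaining component is empty or is some $Z_k$.
- After $\#_jw'$, each nonempty component is $w'^{-1}L$ or $w'^{-1}L'$. Both languages are prefix-closed and their intersection is finite. So one of these quotients is empty once $w'$ is long enough. At the next block boundary of the other language, its quotient is empty or is some $Z_k$.

Thus $G$ is defined by one equation. Since $P_{A_0}$ is expressible, so is $T$. ∎

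### C. Separating the Equations

In this subsection we fix an arbitrary RPS that generates $T$.

**Method.** The labels of $T$ grow along the spine. A subprogram that follows the spine forever therefore cannot obtain distant cells from its finitely many arguments. We use this to assign a type in $\mathbb Z_n$ to each such subprogram.

A *cell position* is a prefix of some $\hat w$ with $w\in\Delta^*$. Its *level* is the number of spine letters in it, and its *phase* is its length modulo three. A *spine position* is a prefix of some $\hat w$ with $w\in\mathbb Z_n^*$. Its *type* is the sum of its spine letters. A *spine branch* is a branch all of whose finite prefixes are spine positions.

**Lemma 5 (Distant Cells)** Let $u$ be a cell position, and let $T|_u$ be an instance of a pattern $Q$. There is $N$ such that $Q$ has no variable at any position $v$ for which $uv$ is a cell position of level greater than $N$.

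*Proof:* The subtree of $T$ at a cell position of level $m$ has $s^ma$ or $s^mb$ at one of the positions $\mathsf r*$, $*$ and $\mathsf{lr}*$. A fixed tree therefore occurs at cell positions of only finitely many levels. Apply this to the finitely many trees substituted for the variables of $Q$. ∎

A subprogram *has type $i$* if it takes over a spine branch of $T$ at a position of type $i$. It is an *anchor of type $i$* if the branch can be chosen so that all later spine letters are $0$. Applying Lemma 1(a) to the main program and the branch $\hat0\hat0\cdots$ shows that an anchor exists.

**Lemma 6 (Changing the Type)** Let $F$ be an anchor of type $i$, and let $j\ne i$. There is a walk in the call graph from $F$ to an anchor of type $j$ that passes first through subprograms of type $i$ and then through subprograms of type $j$.

*Proof:* Let the anchor $F$ take over $u\xi$ at $u$. Choose a prefix $v$ of $\xi$ such that $uv$ has phase zero and level above the bound of Lemma 5 for $[\![F]\!]$. Then
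$$v\,\widehat{(j-i)}\,\hat0\hat0\cdots$$
is a branch of $T|_u$ that meets no variable of $[\![F]\!]$. It is thus a branch of $[\![F]\!]$. Apply Lemma 1(b) to it. The positions $uv_k$ have type $i$ until the letter $j-i$ has been passed, and type $j$ afterwards. Their lengths are unbounded, so some $F_k$ is an anchor of type $j$. ∎

**Lemma 7 (Uniqueness of the Type)** If $M$ is aperiodic, no subprogram has two types.

*Proof:* Suppose that $F$ takes over spine branches $u\xi$ and $u'\xi'$ at positions $u$ and $u'$ of different types.

We first show that $u$ and $u'$ have the same phase. The pattern $[\![F]\!]$ is not a variable, so $T|_u$ and $T|_{u'}$ have the same root. This root is $f$ exactly in phase one. By symmetry, it remains to exclude that $u$ has phase two and $u'$ has phase zero. In that case $\xi$ starts with $\mathsf l\hat\alpha$ for a spine letter $\alpha$. Being a branch of $[\![F]\!]$, it is also a branch of $T|_{u'}$. But $T|_{u'\mathsf l\hat\alpha}=d|_{\hat\alpha}$ is a leaf by (3).

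Hence $u'\xi$ is a spine branch as well. Choose a prefix $v$ of $\xi$ such that $uv$ has phase zero and level above the bound of Lemma 5. Let $i$ be the type of $uv$. The type of $u'v$ differs from $i$, since $v$ adds the same amount to both types. By Lemma 5, the pattern
$$Q=[\![F]\!]|_{v\hat\#_i}$$
exists and contains every label position $\hat w\,\mathsf r*$. If $m$ and $m'$ are the levels of $uv$ and $u'v$, then $Q$ has the two instances
$$P_L(s^mb,s^ma)\qquad\text{and}\qquad P_{L'}(s^{m'}b,s^{m'}a).$$

Each label of $Q$ is a finite chain of symbols $s$ ending in $a$, $b$ or a variable. Let $\Gamma$ consist of $b$ and those variables that are replaced, in both instances, by a chain ending in $b$. Then $w\in L\cap L'$ iff the label of $Q$ at $\hat w\,\mathsf r*$ ends in a member of $\Gamma$.

By Fact 1, the positions of members of $\Gamma$ in $[\![F]\!]$ form a context-free language. We obtain $L\cap L'$ from it by left and right quotients with regular languages, followed by the inverse of the morphism $w\mapsto\hat w$. So $L\cap L'$ is context-free, contrary to Lemma 3. ∎

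**Theorem 2 (Separation Theorem)** If $M$ is aperiodic, every RPS generating $T$ has $n$ pairwise mutually recursive subprograms. Its call graph has a minor of minimum degree at least $n-1$.

*Proof:* Since the call graph is finite, some anchor $F$ is reachable from every anchor that it reaches. By Lemma 6, the strongly connected component of $F$ contains anchors of all $n$ types. By Lemma 7, these are distinct.

For each $i$, take the connected components of the undirected subgraph induced by the subprograms of type $i$, and keep those that contain an anchor. By Lemma 7, all these components are disjoint. By Lemma 6, each is adjacent to a kept component of every other type. Contracting each of them to a vertex gives the required minor. ∎

## VI. UNDECIDABILITY AND COST OF ELIMINATION

### A. Undecidability

**Theorem 3 (Elimination Theorem)** For uninterpreted RPSs with nested calls, the elimination problem is undecidable for each of the following conditions:

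(a) there are at most $k$ equations, for any fixed $k\ge1$;

(b) there are no $k+1$ pairwise mutually recursive subprograms, for any fixed $k\ge1$;

(c) the call graph belongs to a fixed minor-closed class that contains the one-vertex graph and does not contain all graphs.

For (a) and (b), this holds already for input schemes with $k+2$ equations of at most seven parameters each.

*Proof:* For (a) and (b), take $n=k+1$. In (c), the class excludes some complete graph $K_t$. By a theorem of Mader [16], for each $t$ there is a number $c_t$ such that every graph of minimum degree at least $c_t$ has a $K_t$ minor. Take $n\ge2$ with $n-1\ge c_t$.

If $M$ halts, $S_{M,n}$ is a positive instance by Theorem 1. If $M$ is aperiodic, it is a negative instance by Theorem 2. A decision procedure would contradict Lemma 2. ∎

The case $k=1$ of (b) is the elimination of mutual recursion. Part (c) covers forests, planar call graphs and every bound on treewidth.

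**Corollary 1 (Size and Unfolding Depth)** Let $S$ range over the three-equation RPSs that are equivalent to a single equation.

(a) No total computable function of $S$ bounds the size of the smallest equivalent RPS without mutual recursion.

(b) Consider any algorithm that halts on every finite term and returns either failure or an RPS without mutual recursion. There is no total computable $h$ such that, for all these $S$, the algorithm returns an equivalent of $S$ when given its $h(S)$th unfolding.

*Proof:* A bound in (a) would let us list finitely many candidates for $S_{M,2}$, all without mutual recursion. A function $h$ in (b) would give at most one such candidate. Test the candidates for equivalence by Fact 2. Some test succeeds if $M$ halts, and none succeeds if $M$ is aperiodic. This contradicts Lemma 2. ∎

### B. The Number of Parameters

For $n=2$, the single equation of Theorem 1 has at most thirteen parameters, so the cost lies in the size of its body. A change of labels forces the cost into the parameters.

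**Theorem 4 (Parameter Theorem)** For every total computable $h$ there is an RPS $S$ with nested calls, consisting of six equations of at most two parameters each, with the following property. It has an equivalent without mutual recursion, but every such equivalent has an equation with more than $h(|S|)$ parameters.

*Proof:* Let $M$ halt with counter values that differ by $\kappa$. Take $n=2$, and form cells with $a$ in place of both $d$ and $e$.

*The scheme.* For $\varphi:\Delta^*\to\mathbb N\cup\{\infty\}$, let $P_\varphi(y)$ have the label $s^{\nu(w)+\varphi(w)}y$ in the cell at $\hat w$. Here $s^\infty y$ is the infinite chain defined by the equation $O=sO$.

For $w\in Z_k$, let $\zeta_k(w)$ be the counter value reached from $k$ after the complete blocks of $w$. Put
$$\lambda=\zeta_0,\qquad \lambda'(\varepsilon)=\lambda'(\bullet)=0,\qquad \lambda'(\bullet\tau_*w)=\zeta_0(w).$$
For $w\in\mathbb Z_2^*$, put $\varphi_i(w)=0$. Let $\varphi_i(w\#_jw')$ be $\lambda(w')$ if $j=i+\sigma(w)$, and $\lambda'(w')$ otherwise. All values not specified are $\infty$. The target is $T'=P_{\varphi_0}(b)$.

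Let $E'$ be the cell with label $O$ and all children $E'$. The body of $D'(x,y)$ has cells labelled $y$ at $\varepsilon$, $\bullet$ and the proper prefixes of blocks with positive test. At such a block it continues with
$$x,\qquad D'(x,y)\qquad\text{or}\qquad D'(D'(x,y),sy),$$
for increment $-1$, $0$ or $1$, respectively. All other children are $E'$. The body of $Z'(y)$ is formed in the same way from the blocks with zero test. It continues with $Z'(y)$ for increment $0$ and with $D'(Z'(y),sy)$ for increment $1$.

Put $U_0=Z'(y)$ and $U_k=D'(U_{k-1},s^ky)$. Induction on depth, as in Lemma 4, gives $U_k=P_{\zeta_k}(y)$. Two further equations define $P_{\varphi_0}$ and $P_{\varphi_1}$. The body for $P_{\varphi_i}(y)$ is the cell with label $y$, children $P_{\varphi_{i+\alpha}}(sy)$ at spine letters, $P_\lambda(y)$ at $\#_i$, $P_{\lambda'}(y)$ at $\#_{1-i}$, and $E'$ elsewhere. Together with $O,E',D',Z'$ they form $S$.

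*Elimination is possible.* Define a pattern $G$ with a cell at every $\hat w$. If $m=\min(\varphi_0(w),\varphi_1(w))$ is finite, its label is
$$s^{\nu(w)+m}\,y_{\varphi_0(w)-m,\ \varphi_1(w)-m},$$
and otherwise it is $O$. Since $L\cap L'$ is finite, only finitely many variables $y_{i,j}$ occur.

The child $0$ of $G$ is its instance under $y_{i,j}\mapsto sy_{i,j}$. The child $1$ is its instance under $y_{i,j}\mapsto sy_{j,i}$. As in Theorem 1, each other child consists of finitely many cells above patterns of the forms $E'$, $P_{\zeta_k}(y_{0,\infty})$ and $P_{\zeta_k}(y_{\infty,0})$. So $G$ has a guarded equation that calls only $G,Z',D',E',O$, and these five equations have no mutual recursion. Substituting $s^ib$ for $y_{i,j}$ gives $T'$.

*Many parameters are necessary.* The words with finite label in $T'$ form a prefix-closed set. Along each of them, a cell position of level $m$ has a finite label of length at least $m$ at $\mathsf r*$, $*$ or $\mathsf{lr}*$. Hence Lemma 5 holds for cell positions along these words. They include the whole spine, so Lemma 6 holds for $T'$.

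Take any RPS for $T'$ without mutual recursion. As in Theorem 2, some strongly connected component of its call graph contains anchors of both types. That component is a single subprogram $F$, which therefore has both types.

The phase argument of Lemma 7 still applies, since the padding is now a leaf. As there, we obtain a subpattern $Q$ of $[\![F]\!]$ with instances $P_\lambda(s^mb)$ and $P_{\lambda'}(s^{m'}b)$. It contains the label position of every $w\in L\cap L'$. That label is a finite chain ending in $b$ or in a parameter of $F$. Its last symbol determines the difference between the lengths of its two instances, and hence determines $\lambda(w)-\lambda'(w)$.

Let the run have $\ell$ steps. For $1\le r<\ell$, the code of its first $r$ transitions lies in $L\cap L'$. On this word, $\lambda$ and $\lambda'$ are the two counter values after $r-1$ steps. Their difference starts at zero and changes by at most one per step, so it takes at least $\kappa-1$ values on these words. Thus $F$ has at least $\kappa-2$ parameters.

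Finally, for every total computable $h'$ there are machines of size $O(N)$ that halt with counter values $2^{h'(N)}$ and $0$ [15]. The size of $S$ is computably bounded in the size of $M$. A sufficiently fast-growing $h'$ therefore gives $\kappa-2>h(|S|)$. ∎

## VII. CONCLUSION

For uninterpreted schemes with nested calls, excluding mutual recursion restricts the class of generated trees, and one cannot decide whether a given scheme is affected. Even when three equations can be merged into one, the merged equation may be larger than any computable bound.

Our constructions use nested calls, both in the input schemes and in their equivalents. They do not settle the elimination problem for schemes without nested calls, and they do not affect the correctness of the method of [1] on its own class. They concern its extension to nested calls: by Corollary 1, a terminating method that folds every scheme from a computably bounded number of unfoldings must be able to return mutually recursive equations, even for some targets that a single equation generates.
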